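# When is no resampling/reweighting optimal for feature learning? Proofs and counterexamples in a Gaussian toy model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the direction learned by a unit-norm linear classifier from two imbalanced Gaussian classes, when the dataset size and the dimension grow proportionally. For equal variances and zero bias, Obuchi and Tanaka showed by the replica method that uniform class weights are a stationary point of the overlap with the true direction. They argued that this point is the maximum for every loss.

In the same setting, we prove that uniform weights are the strict global maximizer among input-independent resampling and reweighting schemes. This holds below explicit noise levels for the cross-entropy and exponential losses, and for hinge losses when more than two samples per dimension are retained. Among class-wise weights it also holds for every nonconstant, nonincreasing loss with three bounded continuous derivatives, convex or not, once both classes have enough samples per dimension.

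The unrestricted claim is false. For the cross-entropy loss at large noise and suitable sample sizes, uniform weights are a strict local minimum. For convex losses with an active norm constraint, we give a necessary and sufficient condition for their optimality, and we determine the largest gain from class-wise reweighting as the overlap tends to one.

## 1 Introduction

Resampling and reweighting are the usual remedies for class imbalance. Experiments by Kang et al. (2020) and Cao et al. (2019) indicate, however, that a network learns better features when neither is applied.

Obuchi and Tanaka (2025), hereafter OT, proposed a toy model of this phenomenon. A linear classifier of fixed norm is trained on two Gaussian classes, and the quality of the feature is its overlap $m$ with the true direction. Their main result concerns equal variances and zero bias: under the replica symmetric (RS) ansatz, $dm/ds=0$ at the uniform class weight $s=1/2$, for every margin loss and every degree of imbalance. From this and from numerical solutions for two losses, they inferred that $s=1/2$ is always the maximum.

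In this paper we determine, without any ansatz, when the maximum is located there. In the setting of OT's main result, our findings are as follows.

1. For their cross-entropy loss with noise level $\sigma\le1$, every nonuniform input-independent weighting strictly lowers the limiting overlap, at every sample ratio. Actual resampling is included. Analogous statements hold for the exponential and hinge losses under the conditions of Theorem 1.
2. For a convex loss with an active norm constraint, one scalar function decides whether uniform weights are optimal (Theorem 3).
3. For the same cross-entropy loss with large $\sigma$, the point $s=1/2$ is a strict local minimum at some sample ratios (Theorem 4). For other convex losses, discarding the majority class can multiply $1-m^2$ by a factor approaching the minority fraction. With an active norm constraint this factor is sharp as $m\to1$ (Theorem 5).
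4. For every nonconstant, nonincreasing loss with three bounded continuous derivatives, $s=1/2$ is the best class weight once both classes have enough samples per dimension (Theorem 6).

Under explicit bounds on the noise, we also identify the optimal weights for unequal variances (Theorem 2).

Section 2 gives the setup and reviews related work. Section 3 contains the analysis, and sec. 4 concludes. The longer computations are in the appendices.

## 2 Problem setup, formulation, and related work

### 2.1 Data-generation process

The labels $y_i=\pm1$, $i=1,\dots,M$, are i.i.d. with probabilities $r_\pm\in(0,1)$, and $r_{\min}=\min(r_+,r_-)$. The inputs are
$$x_i=y_i\theta+\sigma_{y_i}\xi_i\in\mathbb R^N,$$
where $\|\theta\|=1$, $\sigma_\pm>0$, and the $\xi_i$ are independent standard Gaussian vectors. We let $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$. Our vectors are those of OT divided by $\sqrt N$.

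### 2.2 Classifier and loss

For a fixed bias $b$, let $\hat w$ be any minimizer of
$$\mathcal H(w)=\frac1M\sum_{i=1}^M s_i\,\ell\big(y_i(w^\top x_i+b)\big)\qquad\text{subject to }\|w\|=1.$$
Its overlap is $\hat w^\top\theta$. The *symmetric case* is $\sigma_\pm=\sigma$, $b=0$; there we put $\kappa=\alpha/\sigma^2$.

A *weighting* consists of weights $s_i\ge0$ with the following properties:

- The weights and labels are jointly independent of the noise vectors $\xi_i$.
- The empirical law of $(s_i,y_i)$ converges in probability to the law of a pair $(S,Y)$ with $\mathbb P(S>0)>0$.
- $M^{-1}\sum_i s_i^4$ is bounded in probability.

Taking $s_i$ to be a multiplicity covers random over- and undersampling, with or without replacement. A weighting is *uniform* if $S$ is constant. The *class-wise* weighting $s\in[0,1]$ gives weight $s$ to class $+1$ and $1-s$ to class $-1$.

The loss $\ell$ is always nonincreasing and nonconstant. Except in sec. 3.5 and Appendix D, it is convex, and $g=-\ell'$ (the right derivative) satisfies $g(h)\le Ce^{C|h|}$. We call the following losses *standard*, and attach a noise bound $\bar\sigma$ to each. Throughout, $Z$ is standard Gaussian, with density $\varphi$ and distribution function $\Phi$.

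| Loss | $\ell(h)$ | $\bar\sigma$ |
|---|---|---|
| Cross entropy (CE), $\beta>0$ | $\log(1+e^{-\beta h})$ | $\min(2/\beta,\sqrt{2/\beta})$ |
| Exponential | $e^{-h}$ | $1$ |
| Hinge family, $1\le q\le2$ | $(1-h)_+^q$ | $\mathbb E[Z^{q-1};Z>0]/\mathbb E[Z^q;Z>0]$ |

The CE loss of OT has $\beta=2$, so $\bar\sigma=1$. The ordinary hinge loss has $q=1$ and $\bar\sigma=\sqrt{\pi/2}$.

### 2.3 Equations of state

For $t\ge0$ define
$$V_t(h)=\arg\min_v\{t\ell(h+v)+v^2/2\}.$$
A prime on $V$ denotes $\partial_h$, and a dot denotes $\partial_t$. By convexity,
$$V_t(h)>v\iff v<tg(h+v).\tag{1}$$
Hence $0\le V_t(h)\le tg(h)$, and $V_t$ is Lipschitz with $-1\le V_t'\le0$. Also $V_t(h)\uparrow(h_0-h)_+$ as $t\uparrow\infty$, where $h_0=\sup\{h:g(h)>0\}\le\infty$.

With $Z$ independent of $(S,Y)$, put
$$H=m+Yb+\sigma_YZ,\qquad T=\chi S\sigma_Y^2,\qquad V=V_T(H),\qquad P=H+V.$$
For class-wise weights, $t_\pm$ denote the two values of $T$. The equations of state (EOS) for $m,\chi>0$ are
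$$\mathcal A(m,\chi):=\alpha\,\mathbb E[V/\sigma_Y^2]=m,\qquad \mathcal B(m,\chi):=\alpha\,\mathbb E[V^2/\sigma_Y^2]=1-m^2.\tag{2}$$
For class-wise weights, these are the extremum conditions of OT's RS energy with the conjugate parameters eliminated.

A weighting is *nondegenerate* if $m^2+\mathcal B(m,\infty)>1$ for all $m\in[0,1]$. This is automatic for strictly decreasing losses. For the hinge family with $b=0$, it holds if $\alpha\mathbb P(S>0)>2$. If one weighting is nondegenerate, so is every weighting with $S>0$ almost surely.

A nondegenerate weighting is *regular* if, at the solution of (2),
$$\Lambda:=1+\alpha\,\mathbb E V'=1+\alpha\,\mathbb E[VZ/\sigma_Y]>0.\tag{3}$$
This is what we mean by an active norm constraint. Appendix A shows that under (3), the minimizer over the unit ball has norm tending to one.

### 2.4 Related work

Mignacco et al. (2020) and Loureiro et al. (2021) proved replica formulas for convex classification of Gaussian mixtures. Stromberg et al. (2025) proved such a formula with class weights and optimized the worst-class error for the square loss. Takahashi (2024) and Loffredo et al. (2024) analyzed resampling by the replica method, and our description of resampling by random weights follows Takahashi.

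Mai and Liao (2019) found that performance in the mixture model is governed by the first two moments of the proximal displacement, which is our $V$. They used this to optimize over the loss. We fix the loss and optimize over the weights. Kolossov et al. (2023) showed that data selection guided by a surrogate model can beat the full sample, and Loog et al. (2019) gave examples in which more data harm empirical risk minimization. The gains found here use weights that do not depend on the inputs.

Our limit theorems use known methods. For convex losses we use the Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2015). For nonconvex losses we follow Vilucchio et al. (2025), who match Gordon's bound with approximate message passing; see also Montanari and Saeed (2026). The new part of this paper is the comparison between weightings, for which OT's stationarity result is the closest earlier statement we know.

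## 3 Theoretical analysis

### 3.1 Overview

For fixed $m$, the pair $(\mathbb EV_t,\mathbb EV_t^2)$ traces a plane curve as $t$ varies, and a weighting averages points of this curve. We show that the overlap improves exactly when this averaging lowers the second moment at a given first moment. The question thus becomes whether the curve is convex.

### 3.2 Solution and exactness of the EOS

Let $H$ be Gaussian with density $f$. By (1) and Fubini's theorem,
$$\mathbb E\int_0^{V_t(H)}F(v,H+v)\,dv=\int dp\int_0^{tg(p)}F(v,p)f(p-v)\,dv.\tag{4}$$
Thus $A(t)=\mathbb EV_t(H)$ and $B(t)=\mathbb EV_t(H)^2$ satisfy
$$\dot A=\int g(p)f(p-tg(p))\,dp>0,\qquad \dot B=2t\int g(p)^2f(p-tg(p))\,dp.\tag{5}$$
By dominated convergence, both are smooth in $t\ge0$ and in $\mathbb EH$, even if $\ell$ is not smooth. We define the *slope*
$$c(t)=\frac{\dot B(t)}{2\dot A(t)}.$$
A subscript $y$ on $A$, $B$ or $c$ refers to $H=m+yb+\sigma_yZ$.

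For $m>0$, let $\chi(m)$ be the root of $\mathcal A(m,\chi)=m$, which is unique by (5). Put
$$G_S(m)=m^2+\mathcal B(m,\chi(m)),$$
with $G_S(m)=\infty$ if there is no root. The EOS reads $G_S(m)=1$.

**Lemma 1.** *For a nondegenerate weighting, the EOS has exactly one solution. If $m(S)$ is its overlap, then $m(S)-m$ has the sign of $1-G_S(m)$ for every $m>0$. For class-wise weights, the solution is continuous in $(\alpha,r_+,s)$.*

*Proof.* The root exists exactly when $\mathcal A(m,\infty)>m$, that is, on an interval $(0,\bar m)$. There $\chi(m)$ is continuous and increasing, because $\mathcal A$ increases in $\chi$ and does not increase in $m$.

For $t'\ge t$ and $d>0$ we have $V_{t'}(h+d)\ge(V_t(h)-d)_+$, and so $V_{t'}(h+d)^2\ge V_t(h)^2-2dV_t(h)$. Therefore
$$G_S(m+d)\ge(m+d)^2+\mathcal B(m,\chi(m))-2dm=G_S(m)+d^2.$$
Thus $G_S$ is continuous and strictly increasing on $(0,\bar m)$, with $G_S(0+)=0$.

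If $\bar m>1$, then $G_S(1)>1$. Otherwise $\chi(m)\to\infty$ as $m\uparrow\bar m$, and $G_S(\bar m-)\ge\bar m^2+\mathcal B(\bar m,\infty)>1$. In both cases $G_S$ crosses $1$ exactly once. The last claim follows from strict monotonicity and the joint continuity of $\mathcal A$ and $\mathcal B$. ∎

We write $m(s)$ and $G_s$ for class-wise weights, and $m_0=m(1/2)$. The following proposition is proved in Appendix A.

**Proposition 1.** *For a regular weighting, $\hat w^\top\theta\to m(S)$ in probability.*

Regularity can be checked for all weightings at once.

**Lemma 2.** *Suppose that $g$ is log-concave and*
$$\mathbb E[(1+\sigma_yZ)\,g(1+yb+\sigma_yZ)]\ge0\qquad(y=\pm1).\tag{6}$$
*Then every nondegenerate weighting is regular.*

*Proof.* Fix $y$ and $t$. Write $\sigma=\sigma_y$ and $\mu=m+yb<1+yb$. We have
$$\frac{\mathbb E[(1+\sigma Z)g(\mu+\sigma Z)]}{\mathbb Eg(\mu+\sigma Z)}=1+\sigma^2\partial_\mu\log\mathbb Eg(\mu+\sigma Z).$$
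Convolution preserves log-concavity, so this ratio is nonincreasing in $\mu$. By (6) it is nonnegative.

For $v\ge0$, considering the two signs of $1+p-\mu$ gives
$$(1+p-\mu)f(p-v)\ge(1+p-\mu)f(p)\,e^{-(2v+v^2)/(2\sigma^2)}.$$
Let $\omega(p)$ be the average of the last exponential over $v\in[0,tg(p)]$, equal to $1$ if $tg(p)=0$. It is nondecreasing in $p$. By (4),
$$\mathbb E[V(1+\sigma Z)+V^2/2]\ge t\int(1+p-\mu)\,g\omega f\,dp\ge t\,\omega(\mu-1)\int(1+p-\mu)\,gf\,dp\ge0.$$
Multiply by $\alpha/\sigma_y^2$, average over $(S,Y)$, and use (2). The result is $\Lambda\ge1-m-(1-m^2)/2=(1-m)^2/2>0$. ∎

Each standard loss has a log-concave $g$, and satisfies (6) when $b=0$ and $\sigma_y\le\bar\sigma$. For the hinge family this is the definition of $\bar\sigma$. For the exponential loss, the expectation in (6) has the sign of $1-\sigma_y^2$. For CE, pairing $h$ with $-h$ turns it into
$$\int_0^\infty hg(h)f(h)\big(1-e^{(\beta-2/\sigma_y^2)h}\big)\,dh\ge0,$$
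where $f$ is the density of $1+\sigma_yZ$.

### 3.3 Behavior of the overlap for the standard losses

The central estimate is the following lemma, proved in Appendix B.

**Lemma 3.** *Let $H\sim\mathcal N(\mu,\sigma^2)$. The slope $c$ is strictly increasing for the exponential loss and for the hinge family. It is strictly increasing for CE if $\mu\ge0$ and $\beta\sigma\le2$.*

To use it, suppose that some class-wise weighting has a solution $(m^*,t_\pm^*)$ with $c_+(t_+^*)=c_-(t_-^*)=c^*$. At $m=m^*$, define the height of the curve above its tangent:
$$\Delta_y(t)=B_y(t)-B_y(t_y^*)-2c^*\big(A_y(t)-A_y(t_y^*)\big)=2\int_{t_y^*}^t(c_y-c^*)\,dA_y.$$
For any weighting $S$, either $G_S(m^*)=\infty$, or the linear terms cancel by $\mathcal A=m^*$ and
$$G_S(m^*)=1+\alpha\,\mathbb E[\Delta_Y(T)/\sigma_Y^2].\tag{7}$$
If both slopes are strictly increasing, then $\Delta_y(t)>0$ for $t\ne t_y^*$. Lemma 1 then gives, for nondegenerate $S$,
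$$m(S)\le m^*,\quad\text{with equality only if }S\propto t_Y^*/\sigma_Y^2.\tag{8}$$

#### 3.3.1 Equal-variance case

**Theorem 1.** *Consider the symmetric case with a standard loss, $\sigma\le\bar\sigma$, and any $\alpha$ and $r_+$. For every nondegenerate weighting, the overlap converges in probability to $m(S)$, and*
$$m(S)<m_0\quad\text{unless }S\text{ is constant}.$$
*Over nondegenerate class-wise weightings, $m(s)$ is strictly increasing for $s\le1/2$ and strictly decreasing for $s\ge1/2$.*

*Proof.* Convergence follows from Lemma 2 and Proposition 1. The two classes share one curve, so uniform weights equalize the slopes. Lemma 3 and (8) give the inequality.

For monotonicity, let $1/2\le s'<s\le1$. Fix $m=m(s)$, with solution values $t_+>t_-$. For the weights $s'$, denote the two values of $T$ by $t'_\pm$. Then $\mathcal A<m$ when $t'_-=t_-$, and $\mathcal A>m$ when $t'_+=t_+$. The root therefore exists and satisfies $t_-<t'_-\le t'_+<t_+$, together with
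$$r_+\int_{t'_+}^{t_+}dA=r_-\int_{t_-}^{t'_-}dA>0.$$
Since $c$ is strictly increasing,
$$1-G_{s'}(m)=2\kappa\Big(r_+\int_{t'_+}^{t_+}c\,dA-r_-\int_{t_-}^{t'_-}c\,dA\Big)>0.$$
Hence $m(s')>m(s)$. Exchanging the classes handles $s\le1/2$. ∎

The theorem includes the CE setting with $\sigma=0.6$ and $b=0$ that OT examined numerically.

#### 3.3.2 Nonequal-variance case

**Theorem 2.** *In both cases below, the overlap converges to $m(S)$ for every nondegenerate weighting.*

*(a) Take the CE or exponential loss, with $b=0$ and $\sigma_\pm\le\bar\sigma$. Exactly one $s^*\in(0,1)$ has $c_+(t_+)=c_-(t_-)$ at its solution. Up to scale, it is the unique maximizer of $m(S)$ over all weightings.*

*(b) Take the hinge loss $(q=1)$, with any $b$ and $\sigma_\pm$ such that $\Phi(-yb/\sigma_y)\ge\sigma_y\varphi(b/\sigma_y)$ for $y=\pm1$. The maximizers of $m(S)$ over nondegenerate weightings are exactly $S\propto\sigma_Y^{-2}$.*

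*Proof.* Condition (6) holds in both cases; in (b) it is the stated inequality. This gives convergence.

In (a), the difference $c_+(t_+)-c_-(t_-)$ is continuous in $s$. It is negative at $s=0$ and positive at $s=1$, because $c_y(0)=0$. At any zero, (8) applies, and it also shows that the zero is unique.

In (b) we have $g^2=g$, so $c_y(t)=t$ by (5). Inverse-variance weights give $t_+=t_-$, and (8) applies again. ∎

The optimal hinge weights thus depend on neither the imbalance, the sample ratio, nor the bias, within the stated range.

### 3.4 When the maximum is not at $s=1/2$

We return to the symmetric case with a general convex loss. Let $(m_0,t_0)$ be the uniform solution, and evaluate $c$ and $\Delta$ at $m_0$.

**Theorem 3.** *Suppose that uniform weights are regular.*

*(a) If $\Delta(t)\ge0$ for all $t\ge0$, then $m(S)\le m_0$ for every regular weighting. Otherwise, for every sufficiently small $r_+$, some regular class-wise weighting has $m(s)>m_0$.*

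*(b) Class-wise weights near $1/2$ are regular, and*
$$m(\tfrac12+\epsilon)=m_0-C\,r_+r_-\,\dot c(t_0)\,\epsilon^2+O(\epsilon^3),$$
*where $C=16\kappa t_0^2\dot A(t_0)/\partial_mG_{1/2}(m_0)>0$.*

*Proof.* (a) The first claim follows from (7) and Lemma 1. For the second, pick $t_+>0$ with $\Delta(t_+)<0$. For small $r_+$, the equation $r_+A(t_+)+r_-A(t_-)=A(t_0)$ has a root $t_-=t_0+O(r_+)$, so that $\Delta(t_-)=O(r_+^2)$. For $s=t_+/(t_++t_-)$, Eq. (7) gives
$$G_s(m_0)=1+\kappa r_+\Delta(t_+)+O(r_+^2)<1.$$
As $r_+\to0$, the solution tends to the uniform one, so $\Lambda$ remains positive.

(b) Regularity again follows by continuity. At the uniform solution,
$$\partial_mG=2\kappa\,\mathbb E[V(1+V')]+2c(t_0)(1-\kappa\,\mathbb EV')>0.$$
At $m=m_0$ and $s=1/2+\epsilon$, the equation $\mathcal A=m_0$ gives $t_\pm=t_0(1\pm4r_\mp\epsilon)+O(\epsilon^2)$. By (7),
$$G_s(m_0)=1+16\kappa r_+r_-t_0^2\dot A(t_0)\dot c(t_0)\epsilon^2+O(\epsilon^3).$$
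The implicit function theorem completes the proof. ∎

The absence of a linear term in (b) is OT's stationarity result. The quadratic term can have either sign, even for their own loss.

**Theorem 4.** *For every $\sigma_0>0$ there is $\tau_0$ with the following property. Take the CE loss in the symmetric case, with $\sigma\ge\sigma_0$ and $\beta\sigma\ge\tau_0$. For all $\alpha$ in a nonempty open set and every $r_+$, class-wise weights near $1/2$ are regular, and $s=1/2$ is a strict local minimum of the limiting overlap.*

The proof is in Appendix C. The theorem covers $\beta=2$ with large $\sigma$, and also any fixed $\sigma$ with large $\beta$. The RS formula is exact in these examples, so the failure is not caused by replica symmetry breaking.

We next ask how large the gain can be.

**Theorem 5.** *Consider the symmetric case.*

*(a) Suppose that the uniform weighting and the class-wise weighting $s$ are regular. With $\delta=\sqrt{1-m_0^2}/\sigma$,*
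$$1-m(s)^2\ge r_{\min}\,e^{-2\delta-\delta^2/2}\,(1-m_0^2).$$

*(b) Fix $\sigma$ and $r_+\le1/2$. There is a sequence of nonnegative convex piecewise linear losses and of sample ratios, with $s=1/2$ and $s=1$ regular, along which*
$$m_0\to1\qquad\text{and}\qquad\frac{1-m(1)^2}{1-m_0^2}\to r_+.$$

*Proof.* (a) We may assume $d=m(s)-m_0>0$. Let $t$ be the larger of $t_\pm$. Then
$$\kappa\,\mathbb EV_t(m_0+\sigma Z)\ge\kappa\,\mathbb EV_t(m(s)+\sigma Z)\ge m(s)>m_0,$$
so $t>t_0$. Write $V=V_{t_0}(m_0+\sigma Z)$. A Gaussian shift and Jensen's inequality give
$$1-m(s)^2\ge r_{\min}\kappa\,\mathbb E\big[V^2e^{dZ/\sigma-d^2/(2\sigma^2)}\big]\ge r_{\min}(1-m_0^2)\exp\Big(\frac{2d\,\mathbb E[VV']}{\mathbb EV^2}-\frac{d^2}{2\sigma^2}\Big).$$
Regularity gives $\mathbb EV'^2\le\mathbb E|V'|<1/\alpha$. By Cauchy–Schwarz, $|\mathbb E[VV']|/\mathbb EV^2\le1/(\sigma\sqrt{1-m_0^2})$. The claim follows from $d\le1-m_0^2$.

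(b) Let $x\to\infty$, $p=\Phi(-x)$, $K=\sigma x-1$, and
$$\ell(h)=(K-h)_++p^{-1}(-K-h)_+.$$
Consider uniform weights at $\alpha=a/p$, with $a\in(0,1)$ fixed. They are nondegenerate for large $x$. We have $V=V^{(1)}+V^{(2)}$, where
$$V^{(1)}=\min\{t,(K-H)_+\},\qquad V^{(2)}=\min\{t/p,(-K-t-H)_+\}.$$

Take $m=1-u/x^2$ with $u$ bounded, and let $t$ solve $\kappa\mathbb EV=m$. The bound $\kappa\mathbb EV^{(1)}\le m$ forces $t=O(p)$, and then $\mathbb EV^{(1)}\sim t$. Moreover, $-K-t-H=\sigma(-Z-x')$ with $x'=x+O(x^{-2})$.

The event $\{Z<-x'\}$ has probability $\sim p$. Conditionally on it, $x(-Z-x')$ converges to a standard exponential variable, with all moments. Hence $\kappa\mathbb EV^{(2)}=O(1/x)$, so $\kappa t\to1$ and $t/p\to\sigma^2/a$. It follows that $\kappa\mathbb EV^2\sim2a/x^2$, and
$$G(m)=1+(2a-2u+o(1))/x^2.$$
By Lemma 1, the solution has $1-m^2\sim2a/x^2$. It is regular because
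$$\alpha\,\mathbb E|V'|\le\alpha\,\mathbb P(K-t<H<K)+\alpha\,\mathbb P(Z<-x')\to a<1.$$
Finally, the weighting $s=1$ has the same EOS with $a$ replaced by $r_+a$. ∎

### 3.5 Smooth losses with many samples

Independence of the loss is recovered when both classes are large. Neither convexity nor a noise bound is then needed.

**Theorem 6.** *Consider the symmetric case with any $\sigma>0$. Let $\ell$ be nonincreasing and nonconstant, with bounded continuous derivatives of orders one to three. There is $C=C(\ell,\sigma)$ such that, if $\alpha r_{\min}\ge C$, the overlap converges in probability to a limit $m(s)$ for every $s\in[0,1]$. This limit is strictly increasing on $[0,1/2]$ and strictly decreasing on $[1/2,1]$.*

The proof is in Appendix D. The theorem applies to CE at every noise level, and to OT's smoothed zero-one loss $(1-\tanh\gamma h)/2$ for each fixed $\gamma>0$.

## 4 Conclusion

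In the Gaussian toy model, symmetry makes uniform weights stationary, while their optimality depends on the shape of the curve $(\mathbb EV_t,\mathbb EV_t^2)$. This curve is convex for the standard losses at moderate noise, and near the origin for smooth losses. In these regimes we have proved the global optimality suggested by OT. Outside them it can fail, even for the cross-entropy loss.

Three questions remain open. We have not located the noise level at which CE first fails. We have not treated a bias fitted to the data. Our results also do not cover the exact zero-one loss, since the constant in Theorem 6 depends on the smoothing.

## Appendix A. Exactness of the EOS

**Gaussian comparison.** We use the Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2015), in the form with auxiliary variables given by Miolane and Montanari (2021). Let $\Xi\in\mathbb R^{M\times N}$, $\zeta\in\mathbb R^M$ and $\eta\in\mathbb R^N$ have independent standard Gaussian entries. Let $(w,p)$ and $a$ range over compact sets, and let $\psi(w,p,a)$ be continuous. Define
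$$L_1=\min_{w,p}\max_a\{a^\top\Xi w+\psi\},\qquad L_2=\min_{w,p}\max_a\{\|w\|\zeta^\top a-\|a\|\eta^\top w+\psi\}.$$
Then $\mathbb P(L_1<x)\le2\mathbb P(L_2\le x)$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(L_1>x)\le2\mathbb P(L_2\ge x)$.

We condition on the labels and weights, write $\sigma_i=\sigma_{y_i}$, and let $\Xi$ have rows $y_i\xi_i^\top$. Take $w$ in a compact subset $\mathcal W$ of the unit ball, $\|p\|\le K$, $\|a\|\le K'$, and
$$\psi=\frac1M\sum_is_i\ell(p_i)+\sum_ia_i\,\frac{w^\top\theta+y_ib-p_i}{\sigma_i}.$$
At fixed $N$, send $K'\to\infty$ and then $K\to\infty$. The inequalities pass to these monotone limits, which are $L_1=\min_{\mathcal W}\mathcal H$ and
$$L_2=\inf\Big\{\frac1M\sum_is_i\ell\big(w^\top\theta+y_ib+\|w\|\sigma_i\zeta_i+v_i\big):\ w\in\mathcal W,\ \|(v_i/\sigma_i)_i\|\le\eta^\top w\Big\}.\tag{9}$$

Write $m'=w^\top\theta$, $R=\|w\|$ and $\rho'=\sqrt{R^2-m'^2}$. Below, $o(1)$ is in probability and uniform in $w$. Since $\eta^\top w\le|\eta^\top\theta|+\rho'\|\eta\|$, every feasible pair satisfies
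$$N^{-1}\sum_iv_i^2/\sigma_i^2\le\rho'^2+o(1).\tag{10}$$

**Lower bound.** Let $(m,\chi)$ solve (2). Put $\rho=\sqrt{1-m^2}$ and $e_*=\mathbb E[S\ell(P)]$. Define $H_i,V_i,P_i$ as in sec. 2.3, with $(s_i,y_i,\zeta_i)$ in place of $(S,Y,Z)$. The terms averaged below are bounded by $C(1+s_i^2)e^{C|\zeta_i|}$, so the law of large numbers applies by the fourth-moment assumption.

The number $-V_i/(\chi\sigma_i^2)$ is a subgradient of $s_i\ell$ at $P_i$. The objective in (9) is therefore at least
$$\frac1M\sum_is_i\ell(P_i)-\frac1{M\chi}\sum_i\frac{V_i}{\sigma_i^2}\big[m'-m+(R-1)\sigma_i\zeta_i+v_i-V_i\big].$$
By (2), (3), (10) and Cauchy–Schwarz, this is at least
$$e_*+\frac{\Lambda(1-R)+(R-mm'-\rho\rho')}{\alpha\chi}-o(1).\tag{11}$$
Both terms in the numerator are nonnegative, and they vanish together only at $(R,m')=(1,m)$.

**Upper bound.** Let $\eta_\perp$ be the component of $\eta$ orthogonal to $\theta$. For $\epsilon\in(0,1)$, the pair
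$$w=m\theta+\rho\,\eta_\perp/\|\eta_\perp\|,\qquad v_i=(1-\epsilon)V_i$$
is feasible with probability tending to one. By convexity its objective is at most $e_*+O(\epsilon)+o(1)$. The convex half of the comparison gives $\min_{\|w\|\le1}\mathcal H\le e_*+o(1)$.

Now apply (11) to the set where $(R,m')$ is at least a fixed distance from $(1,m)$. It follows that a minimizer $\tilde w$ over the ball has $\|\tilde w\|\to1$, $\tilde w^\top\theta\to m$ and $\mathcal H(\tilde w)\to e_*$.

**From the ball to the sphere.** Put $w_\epsilon=(1-\epsilon)\tilde w+2\epsilon\theta/m$. Then $\|w_\epsilon\|\ge\tilde w^\top w_\epsilon\to1+\epsilon$, so the segment from $\tilde w$ to $w_\epsilon$ meets the unit sphere with probability tending to one. The value $\mathcal H(2\theta/m)$ is bounded in probability. Since $\epsilon$ is arbitrary, convexity gives $\min_{\|w\|=1}\mathcal H\le e_*+o(1)$. Applying (11) to $\{R=1,\ |m'-m|\ge\delta\}$ for each $\delta>0$ proves Proposition 1. ∎

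## Appendix B. Monotonicity of the slope

For CE, multiplying $H$ and $V$ by $\beta$, and $t$ by $\beta^2$, reduces the problem to $g(p)=1/(1+e^p)$. We use these units here and in Appendix C. We write $H\sim\mathcal N(\mu,\tau^2)$, with $\tau=\beta\sigma$ for CE and $\tau=\sigma$ otherwise. Let $t>0$.

**Two identities.** Put $U=tg(p)$ and $I_j=\int U^{j+1}f(p-U)\,dp$. By (5), $c=I_1/I_0$.

For the CE and exponential losses, let $k=-g/g'$. The operator $t\partial_t+k\partial_p$ annihilates $U$. Adding to $t\dot I_j$ the integral of $\partial_p[kU^{j+1}f(p-U)]$, which is zero, gives
$$t\dot I_j=\int U^{j+1}f(p-U)\,Q\,dp,\qquad Q=k'+k(\mu-p+U)/\tau^2.$$
Under the probability density $Uf(p-U)/I_0$ we therefore have
$$t\dot c=\operatorname{Cov}(U,Q).\tag{12}$$
This is positive if $Q$ is strictly decreasing, because $U$ is.

For the second identity, put $W=t\dot V$ and $\lambda=-\log g$, and work on the event $\{V>0\}$. Differentiating $V=tg(P)$ twice gives
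$$W=\frac V{1+u},\qquad J:=\frac{t\dot W}W=\frac{1-V^2\lambda''(P)}{(1+u)^2},\qquad\text{where }u=V\lambda'(P).$$
Since $c=\mathbb E[VW]/\mathbb EW$,
$$t\dot c\,\mathbb EW=\mathbb E\big[W\{W+(V-c)J\}\big].\tag{13}$$
A constant may be subtracted from $J$ here, because $\mathbb E[W(V-c)]=0$.

**Exponential loss.** Here $k=1$, and $\tau^2Q=\mu-p+te^{-p}$ is strictly decreasing.

**Hinge family.** For $q=1$ we have $c(t)=t$. For $\gamma=q-1\in(0,1]$,
$$u=\gamma qt(1-P)^{\gamma-1},\qquad J=\frac{1-u^2/\gamma}{(1+u)^2}.$$
The variable $u$ is nondecreasing in $H$, and $J$ is decreasing in $u$. Hence both $J$ and $V$ are nonincreasing in $H$. Their covariance under the law tilted by $W$ is nonnegative, so (13) is positive.

**CE with $t+\mu\ge2$.** Here $k=1+e^{-p}$, and
$$-\tau^2Q'(p)=e^{-p}\big(e^p-p+1+t+\mu-\tau^2\big).$$
Since $\tau^2\le4$, this is positive for $p\ne0$. Thus (12) is positive.

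**CE with $t+\mu<2$.** As $\mu\ge0$, we have $t<2$. Write $g=g(P)$. Then $u=tg(1-g)\le1/2$, so $2V/3\le W\le V$. Also $V_t(\mu)\ge t/(1+e^2)$, because $\mu+V_t(\mu)<2$. Consequently,
$$c\ge\frac23\,\frac{\mathbb EV^2}{\mathbb EV}\ge\frac23\,\mathbb EV\ge\frac13V_t(\mu)>\frac t{28}.$$
From $\lambda''=g(1-g)$ we obtain $1-J=u(2+V)/(1+u)^2$. Hence
$$W+(V-c)(J-1)=\frac{V(1-X)}{(1+u)^2},\qquad X=(1-g)\big[V(1+V)-c(2+V)\big].$$
By (13), it suffices to show that $X<1$. The bound on $c$ gives
$$X\le t(1-g)\big[g-\tfrac1{14}+tg(g-\tfrac1{28})\big].$$
If the bracket is nonpositive, we are done. Otherwise $g>1/28$, and replacing $t$ by $2$ increases the right side. This yields
$$X\le1-\frac{(8g-5)^2(7g+5)+g+3}{112}<1.$$
Lemma 3 follows. ∎

## Appendix C. Computational details for Theorem 4

In the units of Appendix B, $H=\tau(a+Z)$, where $a=m/\sigma\in[0,a_0]$ and $a_0=1/\sigma_0$. For large $\tau$, let $x$ be the large root of $\tau x^2\varphi(x)=1$, and choose
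$$t=\tau(x-a).$$
Then $x\to\infty$ and $x=O(\sqrt{\log\tau})$. We prove that, for large $\tau$ and all $a\in[0,a_0]$,
$$\dot c(t)<0\qquad\text{and}\qquad\mathbb E[VP]>0.\tag{14}$$

This suffices. In the original units, our choice of $t$ is continuous in $m\in[0,1]$. The function $mB-(1-m^2)A$ is negative at $m=0$ and positive at $m=1$. At a zero, $\alpha=\sigma^2m/A$ makes $(m,t)$ the uniform solution. Equations (2) and (3) give $\Lambda=\kappa\mathbb E[VP]>0$. Both signs persist for nearby $\alpha$, and Theorem 3(b) applies.

**Pointwise bounds.** Constants below depend only on $a_0$. We have
$$P=\log\frac{t-V}V,\qquad \frac1W=\frac1V+1-\frac Vt.$$
These imply $V<t$ and
$$\min(t/2,-H)\le V\le\max(1,\log t-H),\qquad \frac V{1+V}\le W\le\min\Big(t,\frac t{t-V}\Big).$$
In particular, $V\le\tau(1+Z_-)$ with $Z_-=\max(-Z,0)$. For large $\tau$ we obtain:

1. On $\{Z\ge-x/2\}$, we have $V\le2t/3$ and $W\le3$. The complement has probability at most $e^{-x^2/8}$.
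2. On $\{Z\ge-x+1/x\}$, we have $t-V\ge\tau/(2x)$, so $W\le2x^2$ and $P\ge-\log(2x^2)$. The complement has probability at most $C\varphi(x)/x=C/(\tau x^3)$.
3. On $\{Z\le-x-1/x\}$, we have $P\le-\tau/x$, so $1-V/t\le e^P\le1/t$. Hence $V\ge t/2$ and $W\ge t/3$. This event has probability at least $1/(C\tau x^3)$.

**Sign of $\dot c$.** By the first two bounds,
$$\mathbb E[VW]\le C\tau+2\tau x^3e^{-x^2/8}+Ct^2/(\tau x^3)\le C'\tau.$$
Also $\mathbb EW\ge\frac12\mathbb P(H\le-1)\ge1/C$. Thus $c\le C_1\tau$.

Differentiate $I_0$ and $I_1$ directly in $t$, and substitute $h=p-tg(p)$. This gives
$$t\dot c\,\mathbb EW=\mathbb E\big[VW\{1+(V-c)Z/\tau\}\big].\tag{15}$$
Put $C_2=C_1+a_0+1$. By the first bound, the event $\{Z\ge-C_2\}$ contributes at most $C\tau$ to (15). On $\{Z<-C_2\}$ we have $V-c\ge\tau$, so the integrand is nonpositive. On the third event, the expression in braces is at most $-x^2/4$. That event therefore contributes at most
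$$-\frac{t^2}6\cdot\frac{x^2}4\cdot\frac1{C\tau x^3}\le-\frac{\tau x}{C'}.$$
Since $x\to\infty$, the expectation (15) is negative.

**Sign of $\mathbb E[VP]$.** On $\{-2\tau\le H\le-\tau\}$ we have $\tau\le V\le3\tau$ and $P\ge1$. This event contributes at least $\tau/C$.

If $P<0$, then $H<-t/2$, and so $Z<-x/2$. Since $P$ is 1-Lipschitz in $H$, the second bound gives
$$\mathbb E[VP_-]\le t\Big(\log(2x^2)\,e^{-x^2/8}+\tau\,\mathbb E(-x+1/x-Z)_+\Big)=O(t/x^3)=o(\tau).$$
This proves (14). ∎

## Appendix D. Computational details for Theorem 6

Put $\varepsilon=1/(\alpha r_{\min})$. Constants here depend only on $\ell$ and $\sigma$.

**The EOS.** For small $t$, the problem defining $V_t$ is strongly convex, and
$$V=tg(P),\qquad\dot V=\frac{g(P)}{1-tg'(P)},\qquad V'=\frac{tg'(P)}{1-tg'(P)}.$$
Thus $c=t\,\mathbb E[g(P)\dot V]/\mathbb E\dot V$ is continuously differentiable, with $\dot c(0)=\mathbb Eg(H)^2/\mathbb Eg(H)>0$. Choose $t_1>0$ so that, for $m\in[-1,1]$ and $t\le t_1$,
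$$\dot c>0,\qquad\dot A\asymp1,\qquad A\asymp c\asymp t,\qquad B\asymp t^2,\qquad V+|V'|=O(t).$$
We restrict $\chi$ to the range where $\max_yt_y\le t_1$.

We have $\mathcal A\ge\max_yt_y/(C\varepsilon)$ and $\mathcal B\ge\max_yt_y^2/(C\varepsilon)$. For small $\varepsilon$, each of the equations $\mathcal A=m$ (for $0<m\le1$) and $\mathcal B=1-m^2$ (for $|m|<1$) therefore has a unique root in this range.

At the root of the first equation, $t_y=O(\varepsilon m)$ and $\mathcal B=O(\varepsilon m^2)$. Also $\partial_m\mathcal A=O(\mathcal A)$ and $\partial_m\mathcal B=O(\mathcal B)$. With $\bar c$ a weighted average of $c(t_\pm)$,
$$\partial_mG_s=2m+\partial_m\mathcal B+2\bar c\,(1-\partial_m\mathcal A)=2m+O(\varepsilon m)>0.$$
Since $G_s(0+)=0$ and $G_s(1)>1$, the existence, uniqueness and sign statements of Lemma 1 hold. The monotonicity argument for Theorem 1 then applies unchanged. It remains to show that the overlap converges to the solution $m$. Put $e_*=\mathbb E[S\ell(P)]$ at this solution.

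**Lower bound.** The first comparison inequality of Appendix A needs no convexity. By (10), for each fixed $\chi$, the objective in (9) on the unit sphere is at least $\mathcal E(m',\chi)-o(1)$, where
$$\mathcal E(m',\chi)=\mathbb E\min_v\Big\{S\ell(m'+\sigma Z+v)+\frac{v^2}{2\chi\sigma^2}\Big\}-\frac{1-m'^2}{2\alpha\chi}.$$
The error is uniform in $m'$ because $\ell$ is Lipschitz.

Let $e(m')=\sup_\chi\mathcal E(m',\chi)$. For $|m'|<1$, the supremum is attained at the root of $\mathcal B=1-m'^2$, and there
$$e'(m')=(m'-\mathcal A)/(\alpha\chi).$$
This derivative is negative for $m'\le0$. It is positive near $1$, since $\mathcal A\le\sqrt{\kappa\mathcal B}$. It vanishes only at the EOS solution. Moreover, $e(m')\le\mathbb E[S\ell(m'+\sigma Z)]$, with equality at $m'=\pm1$. Hence $e(m')>e(m)=e_*$ for all $m'\in[-1,1]\setminus\{m\}$.

Fix $\delta>0$. By compactness, finitely many values of $\chi$ suffice to bound $e$ away from $e_*$ on $\{|m'-m|\ge\delta\}$. So there is $\delta'>0$ such that, with probability tending to one, $\mathcal H\ge e_*+\delta'$ on all unit vectors with $|m'-m|\ge\delta$.

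**Upper bound.** We follow Vilucchio et al. (2025), using the convergence argument of Bolthausen (2014). Let $F_y(z)=V_{t_y}(m+\sigma z)/\sigma$, applied coordinatewise with the labels $y_i$. Start from $w^0=\theta$ and $F(z^{-1})=0$, and iterate
$$z^k=\Xi w^k-F(z^{k-1}),\qquad w^{k+1}=m\theta+N^{-1}\Xi^\top F(z^k)-\alpha\,\mathbb E[F'_Y(Z)]\,w^k.$$
The functions $F_y$ are Lipschitz, and $m^2+\alpha\mathbb EF_Y(Z)^2=1$. State evolution (Bayati and Montanari, 2011; Berthier et al., 2020) therefore gives the following for each fixed $k\ge1$:

- $\|w^k\|\to1$ and $\theta^\top w^k\to m$ in probability.
- Empirical averages of Lipschitz functions of $(y_i,z_i^{k-1},z_i^k)$ converge to expectations over $(Y,Z^{k-1},Z^k)$. The $Z^k$ are jointly Gaussian, standard, and independent of $Y$.
- The correlations $q_k=\mathbb E[Z^kZ^{k+1}]$ satisfy $q_k=m^2+\alpha\mathbb E[F_Y(Z^{k-1})F_Y(Z^k)]$.

Expanding $F_y$ in Hermite polynomials and using $1-q^j\le j(1-q)$, we obtain
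$$1-q_k\le\alpha\,\mathbb E[F_Y'(Z)^2]\,(1-q_{k-1}).$$
The prefactor is $O(\mathcal B)=O(\varepsilon)$. Hence $q_k\to1$ when $\varepsilon$ is small.

Since $\Xi w^k=z^k+F(z^{k-1})$ and $\ell$ is Lipschitz,
$$\mathcal H(w^k/\|w^k\|)\to\mathbb E\big[S\ell\big(m+\sigma Z^k+\sigma F_Y(Z^{k-1})\big)\big].$$
The right side tends to $e_*$ as $k\to\infty$. Thus $\min_{\|w\|=1}\mathcal H\le e_*+o(1)$, and the lower bound forces $\hat w^\top\theta\to m$. ∎
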